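\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P_{\mathcal U}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf A Fredholm Alternative for Nash Equilibria of Differential Games with Density Constraints in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Gou, Huang, Kang and Yao introduced differential games in which each market is described by a density of firms and the payoff reduces to an affine map $Pu+Q$. They proved that the noncooperative Nash equilibrium (NNE) exists, is unique and is stable when $P$ is positive definite. This paper allows $P$ to be a positive definite operator plus an arbitrary compact operator. An NNE then exists for every $Q$, and an alternative holds: either the NNE is unique for every $Q$, or some $Q$ has a whole segment of NNEs. The first case occurs exactly when the compression of $P$ to the mean-zero functions on each possible support is injective. No further sign condition is needed, in contrast with games having finitely many strategies. In the first case the NNE is stable, with an error linear in small perturbations. It is globally Lipschitz in $Q$ exactly when the compressions are uniformly bounded below, and then an explicit iteration converges linearly. The results extend to mixed Nash equilibria (MNEs) when each market has a concave objective. They also extend to time-dependent densities when the instantaneous payoff operators are positive definite and the terminal or control operators are compact.

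\medskip
\noindent{\bf Keywords:} Differential game; Nash equilibrium; Density constraint; Variational inequality; Topological degree.

\section{Introduction}
We use the following notation.
\begin{itemize}
\item $N=\{1,\dots,n\}$, and $H=L^2([a,b],\R)$ with $a<b$;
\item $U=\{v\in H: v\ge0,\ \int_a^bv\,dx=1\}$: the set of square integrable densities;
\item $\cL(\cH)$: the bounded linear operators on a real Hilbert space $\cH$, with identity $\Id$; the adjoint of $P$ is $P^*$;
\item $P$ is \emph{positive definite} if $\langle Pv,v\rangle\ge\epsilon_P\|v\|^2$ for all $v$ and some $\epsilon_P>0$;
\item $I_S$ and $|S|$: the indicator and the measure of a set $S$; $c^\pm=\max\{\pm c,0\}$.
\end{itemize}

Cournot competition among a continuum of firms has been studied through population games \citep{Sandholm} and mean field games \citep{CS}. Recently, \citet{GHKY} proposed a differential game in which the firms of the $i$-th market are described by a density $u_i\in U$ of production quantities, while the demand obeys a linear differential equation in $H$. They considered a noncooperative Nash equilibrium (NNE), and a mixed Nash equilibrium (MNE) in which the firms of each market cooperate. Once the demand is eliminated, the payoff is $V=Pu+Q$ with $P\in\cL(H^n)$, and both problems lead to variational inequalities on $U^n$. Their main result (Theorems 3.5 and 3.8, with Theorem 4.1 as the counterpart for MNEs) assumes that $P$ is positive definite. It states that the NNE exists, is unique, is the limit of a projection iteration, and depends continuously on the data. The next example shows how much this hypothesis leaves out.

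\begin{example}\label{ex:1}
Suppose that the markets interact through their aggregate productions:
\begin{equation}\label{eq:net}
(Pu)_i(x)=d_i(x)u_i(x)+x\sum_{j\in N}\Gamma_{ij}\int_a^byu_j(y)\,dy ,
\end{equation}
where $\Gamma\in\R^{n\times n}$, and $d_i$, $1/d_i$ are positive and bounded. For $n=1$, $[a,b]=[1,2]$ and $d_1(x)=x$, this is an instance of the Cournot model in \citet[Example 3.2]{GHKY}, and $P$ is positive definite only for $\Gamma>-2/3$. We shall see that an NNE exists for all $\Gamma$ and $Q$, and that it is unique for all $Q$ if and only if $\Gamma>-(\frac32-\frac1{\ln2})^{-1}\approx-17.45$. For three identical markets coupled positively in a cycle, uniqueness holds at every coupling strength, although strong coupling destroys monotonicity.
\end{example}

With finitely many strategies, uniqueness is well understood. A linear complementarity problem has exactly one solution for all data if and only if all principal minors of its matrix are positive \citep{STW}. \citet{Robinson} extended this to polyhedra by a coherent orientation condition. If the minors are merely nonzero, one only obtains finitely many solutions \citep{Murty}. Conditions of this type appear in network games \citep{PO19}, and an operator analogue relative to a basis has been studied \citep{KS,RJ}.

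For a continuum of strategies, the closest work that we know is that of \citet{BC}. In a model with heterogeneous players and nonlinear congestion, they prove existence for continuous nonsymmetric interactions, and uniqueness under monotonicity or contraction. Contraction and monotonicity conditions also underlie the uniqueness theorems of \citet{PO23} for graphon games and of \citet{DPS} for non-potential congestion games. These conditions are sufficient ones. We are not aware of a necessary and sufficient condition for nonmonotone problems on $U^n$, and our purpose is to give one. The contributions are as follows.

\begin{itemize}
\item \emph{Existence and uniqueness.} Let $P$ be a compact perturbation of a positive definite operator, or more generally let it satisfy Assumption \ref{as:main}. Our main result, Theorem \ref{th:main}, shows that an NNE always exists. It is unique for every $Q$ if and only if certain compressions of $P$ are injective, and otherwise some $Q$ has a segment of NNEs. In particular, local uniqueness for all $Q$ forces global uniqueness. The reason is that a support in $[a,b]$ can be shrunk continuously to a null set, which makes coherent orientation automatic.
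\item \emph{Stability and computation.} Under the same assumption, uniqueness for every $Q$ implies stability at a linear rate, and we find the best global Lipschitz constant (Theorem \ref{th:stab}). When this constant is finite, an explicit iteration converges linearly (Theorem \ref{th:iter}).
\item \emph{Other equilibria.} The alternative holds for MNEs with concave objectives (Theorem \ref{th:mne}). Under the conditions of Theorem \ref{th:time}, it also holds for densities that vary freely in time, a case left open in \citet[Remark 3.2]{GHKY}.
\end{itemize}

Several tools are classical. Counting equilibria by their indices goes back, for Cournot games, to \citet{KM}. Injectivity of nonsmooth maps with almost everywhere positive Jacobian was studied by \citet{Ball}, and directional derivatives of projections by \citet{Mignot} and \citet{Haraux}. Other borrowed ideas are credited where they are used.

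Section 2 formulates the problems and collects preliminary facts. Sections 3 and 4 treat NNEs and MNEs, Section 5 treats time-dependent densities, and Section 6 concludes.

\section{Preliminaries}
In the model of \citet{GHKY}, a profile $u\in U^n$ determines the demand and the payoff of the $i$-th market by
\begin{gather}
dX_i(t)=\Big[A_i(t)X_i(t)+\sum_{j\in N}B_{ij}(t)u_j+f_i(t)\Big]dt,\qquad X_i(s)=\xi_i,\label{eq:state}\\
V_i=\alpha_i+\int_s^T\big(E_i(t)X_i(t)+F_i(t)u_i\big)dt+G_iX_i(T).\label{eq:pay}
\end{gather}
Here $A_i,B_{ij},E_i,F_i\in C([s,T],\cL(H))$, $f_i\in C([s,T],H)$, $G_i\in\cL(H)$ and $\alpha_i,\xi_i\in H$. Let $Y_i$ solve $Y_i'=-E_i-Y_iA_i$ with $Y_i(T)=G_i$. Differentiating $Y_iX_i$, as in \citet[Theorem 3.3]{GHKY}, gives $V=Pu+Q$ with
\begin{equation}\label{eq:PQ}
P_{ij}=\int_s^T(Y_iB_{ij}+\delta_{ij}F_i)\,dt,\qquad Q_i=\alpha_i+Y_i(s)\xi_i+\int_s^TY_if_i\,dt .
\end{equation}
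Every $Q\in H^n$ arises from some choice of $\alpha$.

\begin{prob}[NNE]\label{pr:nne}
Find $u\in U^n$ such that $V_i(x)\ge\langle V_i,u_i\rangle_H$ for all $i\in N$ and a.e.\ $x\in[a,b]$.
\end{prob}
\begin{prob}[MNE]\label{pr:mne}
Find $u\in U^n$ such that each $u_i$ maximizes $\langle u_i,V_i\rangle_H$ over $U$ when the other densities are held fixed.
\end{prob}

\begin{remark}
In \citet[Problem 2.1]{GHKY}, the inequality of Problem \ref{pr:nne} is imposed only where $u_i>0$. Read literally, this only makes $V_i$ constant on the support of $u_i$, and uniqueness fails even for $P=\Id$, $Q=0$. The solvability and stability theorems of that paper concern its variational inequality (Problem 3.2 there), which is our Problem \ref{pr:nne} by Lemma \ref{le:comp}. We keep its sign convention, under which $u_i$ lives where $V_i$ is smallest. The opposite convention replaces $(P,Q)$ by $(-P,-Q)$.
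\end{remark}

To cover Section 5 as well, we index the densities by a finite measure space $(\Theta,\nu)$ with $\nu(\Theta)>0$. The model above is the case $\Theta=N$ with counting measure. Put $\Omega=\Theta\times[a,b]$, $\cH=L^2(\Omega)$ and
$$\cU=\Big\{u\in\cH:\ u\ge0,\ \int_a^bu(\theta,x)\,dx=1\ \text{for a.e. }\theta\Big\}.$$
All sets are measurable and are identified modulo null sets. Functions on $\Theta$ are also viewed as functions on $\Omega$. We call $(u,V)\in\cU\times\cH$ a \emph{complementary pair} if $\langle V,Z-u\rangle\ge0$ for all $Z\in\cU$.

\begin{prob}\label{pr:vi}
Given $P\in\cL(\cH)$ and $Q\in\cH$, find $u\in\cU$ such that $(u,Pu+Q)$ is complementary. The set of solutions is denoted by $\cE(P,Q)$.
\end{prob}

For $S\subseteq\Omega$, with sections $S_\theta\subseteq[a,b]$, let
$$\cH_S=\Big\{v\in\cH:\ v=0\text{ off }S,\ \int_a^bv(\theta,x)\,dx=0\ \text{for a.e. }\theta\Big\}.$$
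The orthogonal projection onto $\cH_S$ is $\Pi_Sh=I_S(h-\bar h_S)$, where $\bar h_S(\theta)$ is the mean of $h(\theta,\cdot)$ over $S_\theta$ (zero if $|S_\theta|=0$). We call $S$ a \emph{support} if $\int_\Theta|S_\theta|^{-1}d\nu<\infty$, that is, if the uniform density $\omega_S=I_S/|S_\theta|$ is defined and lies in $\cU$. By the Cauchy--Schwarz inequality, $\{u>0\}$ is a support for every $u\in\cU$. For $\Theta=N$, a support is an $n$-tuple of sets of positive measure.

\begin{defn}
The \emph{compression} of $P$ to $S$ is $P_S=\Pi_SP|_{\cH_S}$. The operator $P$ is \emph{nondegenerate} if $P_S$ is injective for every support $S$. We put
\begin{align*}
\sigma(P)&=\inf\{\|P_Sv\|:\ S\text{ a support},\ v\in\cH_S,\ \|v\|=1\},\\
\kappa(P)&=\inf_{v\in\cH_\Omega,\ \|v\|=1}\ \sup_{z\in C(v),\ \|z\|\le1}\langle Pv,z\rangle ,
\end{align*}
where $C(v)$ is the convex cone of all $z\in\cH_\Omega$ of the form $z=\phi v$ with $0\le\phi\in L^\infty(\Omega)$.
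\end{defn}

The number $\kappa(P)$ is an inf--sup constant whose test functions must respect the sign of $v$. It is modelled on the sign non-reversal property of matrices with positive principal minors \citep{FP}. Since $v\in C(v)\subseteq\cH_S$ for $v\in\cH_S$, and $\langle v,z\rangle\ge0$ for $z\in C(v)$, we have
\begin{equation}\label{eq:kappa}
\begin{gathered}
\|P_Sv\|\ge\kappa(P)\|v\|\quad(S\subseteq\Omega,\ v\in\cH_S),\qquad 0\le\kappa(P)\le\sigma(P),\\
|\kappa(P)-\kappa(P')|\le\|P-P'\|,\qquad \kappa(P+t\Id)\ge\kappa(P)\quad(t\ge0).
\end{gathered}
\end{equation}
Moreover, $\kappa(P)\ge\epsilon_P$ if $P$ is positive definite.

\begin{lemma}\label{le:comp}
A pair $(u,V)\in\cU\times\cH$ is complementary if and only if $V\ge\lambda$ a.e., where $\lambda(\theta)=\int_a^buV\,dx$. In that case $V=\lambda$ a.e.\ on $\{u>0\}$. In particular, for $\Theta=N$ the set of NNEs is $\cE(P,Q)$.
\end{lemma}
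\begin{proof}
If $V\ge\lambda$, then $\langle V,Z\rangle\ge\int\lambda\,d\nu=\langle V,u\rangle$ for $Z\in\cU$. Also $\int u(V-\lambda)dx=0$, so $V=\lambda$ on $\{u>0\}$. Now suppose that $\Lambda=\{V<\lambda\}$ is not null. For some $\delta>0$, the set $\Theta'=\{\theta:|\Lambda_\theta|\ge\delta\}$ is not null. Let $Z=I_\Lambda/|\Lambda_\theta|$ for $\theta\in\Theta'$, and $Z=u$ otherwise. Then $Z\in\cU$ and $\langle V,Z-u\rangle<0$.
\end{proof}

A map is called \emph{directionally differentiable} if its one-sided directional derivatives exist in norm at all points and in all directions.

\begin{lemma}\label{le:proj}
(i) The metric projection $\cP$ onto $\cU$ is directionally differentiable.

(ii) If $|S_k\triangle S|\to0$, then $\Pi_{S_k}h\to\Pi_Sh$ for every $h\in\cH$.
\end{lemma}
\begin{proof}
(i) The projection acts on each section separately. On $H$ it is $z\mapsto(z-\ell(z))^+$, where $\ell(z)$ is the unique number with $\int(z-\ell(z))^+dx=1$; see \citet[Lemma 3.1]{GHKY} and Lemma \ref{le:comp}. The epigraph of $\ell$ is the convex set $\{(z,c):\int(z-c)^+dx\le1\}$, so the finite function $\ell$ has directional derivatives. Hence the difference quotients of the projection in a direction $h$ converge pointwise. They are dominated by $|h|$ plus a constant, so they converge in $H$. Their norms are at most $\|h\|_H$, and dominated convergence in $\theta$ completes the argument.

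(ii) It suffices to treat bounded $h$, and subsequences along which $|(S_k\triangle S)_\theta|\to0$ for a.e.\ $\theta$. For such $\theta$, either $|S_\theta|>0$ and the means converge, or $|(S_k)_\theta|\to0$. Since $|\Pi_{S_k}h|\le2\|h\|_\infty$, the sections converge in $H$ in both cases, and dominated convergence applies.
\end{proof}

\begin{lemma}\label{le:tan}
Let $(u,V)$ and $(u_k,V_k)$ be complementary pairs, and suppose that $(u_k-u)/t_k\to v$ and $(V_k-V)/t_k\to w$ in $\cH$, where $t_k\downarrow0$. Put $S=\{u>0\}\cup\{v\ne0\}$. Then $S$ is a support, $v\in\cH_S$ and $\Pi_Sw=0$. Moreover, $v\ge0$ on $\{u=0\}$, and $V=\lambda$ on $S$ with $\lambda$ as in Lemma \ref{le:comp}.
\end{lemma}
\begin{proof}
Only the assertions on $V$ and $w$ need proof. We have
$$0\le\langle V,u_k-u\rangle\le\langle V-V_k,u_k-u\rangle=O(t_k^2),$$
so $0=\langle V,v\rangle=\int_\Theta\int_a^b(V-\lambda)v\,dx\,d\nu$. The integrand is nonnegative, and hence $V=\lambda$ on $S$. Pass to a subsequence along which $(u_k-u)/t_k\to v$ a.e. Almost every point of $S$ then lies in $S_k=S\cap\{u_k>0\}$ for all large $k$, so $|S\setminus S_k|\to0$. Both $V_k$ and $V$ are constant on the sections of $S_k$, whence $\Pi_{S_k}(V_k-V)=0$. Divide by $t_k$ and apply Lemma \ref{le:proj}(ii).
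\end{proof}

\section{Existence, Uniqueness and Stability of NNEs}
Positive definiteness will be replaced by the following assumption.

\begin{assumption}\label{as:main}
$P=D+K$, where $\kappa(D)>0$ and $K$ is compact.
\end{assumption}

This holds whenever $D$ is positive definite, with no restriction on the size, sign or symmetry of $K$. By \eqref{eq:PQ}, it holds for every horizon and all $A_i,E_i,G_i$ if each $\int_s^TF_i\,dt$ is positive definite modulo compact operators and the $B_{ij}(t)$ are compact, for instance graphon operators.

\subsection{Existence and Uniqueness of NNEs}
We first study the noncompact part, beginning with the meaning of $\kappa$.

\begin{lemma}\label{le:kappa}
For every $P\in\cL(\cH)$,
$$\kappa(P)=\inf\Big\{\frac{\|Q-Q'\|}{\|u-u'\|}:\ u\in\cE(P,Q),\ u'\in\cE(P,Q'),\ u\ne u'\Big\}.$$
\end{lemma}
\begin{proof}
\textbf{``$\le$ part''} Let $v=u-u'$ and $z=\phi v\in C(v)$, scaled so that $\phi\le1$. Then $u-z$ and $u'+z$ lie in $\cU$. Testing the two inequalities with these elements and adding gives $\langle Pv,z\rangle\le\langle Q'-Q,z\rangle$. Hence $\kappa(P)\|v\|\le\|Q-Q'\|$.

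\textbf{``$\ge$ part''} Fix a unit vector $v\in\cH_\Omega$ and $\epsilon>0$, and let $\rho$ be the corresponding supremum in the definition of $\kappa(P)$. Subtracting from $Pv$ its projection onto the closure of $C(v)$ gives $h\in\cH$ with $\|Pv-h\|=\rho$ and $\langle h,z\rangle\le0$ for all $z\in C(v)$. We claim that, for a.e.\ $\theta$ with $v(\theta,\cdot)\neq0$,
\begin{equation}\label{eq:order}
\operatorname*{ess\,sup}_{\{v>0\}_\theta}h(\theta,\cdot)\le\operatorname*{ess\,inf}_{\{v<0\}_\theta}h(\theta,\cdot).
\end{equation}
Otherwise there are rational numbers $q$ and $\delta>0$, and a non-null set $\Theta'$, such that $\Lambda^+=\{v>\delta,h>q\}$ and $\Lambda^-=\{v<-\delta,h<q\}$ have sections of measure at least $\delta$ over $\Theta'$. Then $z=I_{\Theta'}(I_{\Lambda^+}/|\Lambda^+_\theta|-I_{\Lambda^-}/|\Lambda^-_\theta|)$ lies in $C(v)$ and $\langle h,z\rangle>0$, a contradiction.

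Composing $h$ with a nondecreasing step function preserves \eqref{eq:order}. We may therefore replace $h$ by a function with finitely many values that satisfies \eqref{eq:order} and $\|Pv-h\|\le\rho+\epsilon$. Let $\mu(\theta)$ be the left side of \eqref{eq:order}, or the essential supremum of $h(\theta,\cdot)$ over $[a,b]$ if $v(\theta,\cdot)=0$. Almost every section of $\Lambda=\{h=\mu\}$ has positive measure. Put $m(\theta)=\int v^+dx=\int v^-dx$ and
$$\Theta_c=\{\theta:\ cm(\theta)\le1,\ |\Lambda_\theta|\ge c\},$$
so that $\Theta_c\uparrow\Theta$ as $c\downarrow0$. For $\theta\in\Theta_c$ define
\begin{align*}
u&=cv^++(1-cm)I_\Lambda/|\Lambda_\theta|,& V&=c\mu+c(h-\mu)^+,\\
u'&=cv^-+(1-cm)I_\Lambda/|\Lambda_\theta|,& V'&=c(h-\mu)^- .
\end{align*}
For other $\theta$, let $u=u'=1/(b-a)$ and $V=V'=0$. By \eqref{eq:order} and Lemma \ref{le:comp}, both pairs are complementary. With $Q=V-Pu$ and $Q'=V'-Pu'$ we obtain, as $c\downarrow0$,
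$$\frac{\|Q-Q'\|}{\|u-u'\|}=\frac{\|I_{\Theta_c}h-P(I_{\Theta_c}v)\|}{\|I_{\Theta_c}v\|}\longrightarrow\|h-Pv\|\le\rho+\epsilon .$$
Since $v$ and $\epsilon$ were arbitrary, the lemma follows.
\end{proof}

\begin{thm}\label{th:lip}
Let $P\in\cL(\cH)$ be arbitrary. Problem \ref{pr:vi} has a unique solution $u_P(Q)$ for every $Q$, with $u_P$ Lipschitz on $\cH$, if and only if $\kappa(P)>0$. In that case $u_P$ is directionally differentiable, its least Lipschitz constant is $1/\kappa(P)$, and $\kappa(P)=\sigma(P)$.
\end{thm}
\begin{proof}
Necessity and the value of the constant follow from Lemma \ref{le:kappa}. For sufficiency, call $D$ \emph{regular} if $u_D$ is everywhere defined, single-valued, Lipschitz and directionally differentiable. We claim that $D+W$ is regular whenever $D$ is regular and $\|W\|<\kappa(D)$.

Indeed, $u\in\cE(D+W,Q)$ means $u=u_D(Q+Wu)$. The right side is a contraction in $u$, so there is a unique solution, and it is Lipschitz in $Q$. Given a direction $q$, let $v$ be the fixed point of the contraction $v\mapsto u_D'(Q+Wu;q+Wv)$. Then, as $t\downarrow0$,
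$$u+tv=u_D\big(Q+tq+W(u+tv)\big)+o(t).$$
The contraction property gives $u_{D+W}(Q+tq)=u+tv+o(t)$, which proves the claim.

For $t>0$ we have $u_{t\Id}(Q)=\cP(-Q/t)$, so $t\Id$ is regular by Lemma \ref{le:proj}(i). Hence $P+t\Id$ is regular for $t>\|P\|$. Since $\kappa(P+t\Id)\ge\kappa(P)$ for all $t\ge0$, we can lower $t$ to $0$ in finitely many steps shorter than $\kappa(P)$. Thus $P$ is regular.

By Lemma \ref{le:tan}, the derivative $v=u_P'(Q;q)$ satisfies $P_Sv=-\Pi_Sq$ for some support $S$. Hence $\sigma(P)\|v\|\le\|q\|$. Integration along segments shows that $u_P$ is Lipschitz with constant $1/\sigma(P)$, so $\kappa(P)\ge\sigma(P)$. The reverse inequality is in \eqref{eq:kappa}.
\end{proof}

\begin{lemma}\label{le:res}
Let $\kappa(D)>0$. For every $S\subseteq\Omega$, the operator $D_S$ is invertible and $R_S=D_S^{-1}\Pi_S$ has norm at most $1/\kappa(D)$. If $|S_k\triangle S|\to0$, then $R_{S_k}h\to R_Sh$ for every $h\in\cH$. Moreover, $\kappa(D^*)\ge\kappa(D)$.
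\end{lemma}
\begin{proof}
By \eqref{eq:kappa}, $D_S+t\Id$ is bounded below by $\kappa(D)$ for all $t\ge0$. It is invertible for large $t$, hence for all $t\ge0$ by the method of continuity. With $v=R_Sh$, Lemma \ref{le:proj}(ii) gives $\Pi_{S_k}v\to v$ and
$$\kappa(D)\|R_{S_k}h-\Pi_{S_k}v\|\le\|\Pi_{S_k}(h-D\Pi_{S_k}v)\|\longrightarrow\|\Pi_S(h-Dv)\|=0 .$$
Finally, taking adjoints of the inverses shows that $\sigma(D^*+t\Id)\ge\kappa(D)$ for $t\ge0$. By Theorem \ref{th:lip}, the continuous function $t\mapsto\kappa(D^*+t\Id)$ takes its values in $\{0\}\cup[\kappa(D),\infty)$. It is positive for large $t$, so it is at least $\kappa(D)$ at $t=0$.
\end{proof}

Now let Assumption \ref{as:main} hold. Approximating $K$ by an operator of finite rank and moving the error into $D$, we may write
$$P=D+\Phi\Psi,\qquad\kappa(D)>0,$$
with bounded linear maps $\Phi:\R^r\to\cH$ and $\Psi:\cH\to\R^r$, where $r\ge1$. Fix such a decomposition and put
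$$M(S)=\Id+\Psi R_S\Phi\in\R^{r\times r},\qquad\Delta(S)=\det M(S).$$
We can now state the main result.

\begin{thm}\label{th:main}
Let Assumption \ref{as:main} hold. Then $\cE(P,Q)\neq\emptyset$ for every $Q\in\cH$. If $\Theta$ is finite, as in Problem \ref{pr:nne}, the following are equivalent:
\begin{enumerate}[(a)]
\item $P$ is nondegenerate;
\item $\Delta(S)>0$ for every support $S$;
\item $\cE(P,Q)$ is a single point for every $Q$;
\item there is no $Q$ for which $\cE(P,Q)$ contains a nontrivial segment.
\end{enumerate}
For general $\Theta$ one has (a)$\Leftrightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) holds provided that
\begin{equation}\label{eq:bdd}
v,\ Pv\in L^\infty(\Theta,H)\quad\text{whenever $S$ is a support and }v\in\ker P_S .
\end{equation}
Finally, if $\Delta(S)<0$ for some support $S$, then uniqueness fails for all $Q$ in a nonempty open set.
\end{thm}
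\begin{proof}
\textbf{Step 1: existence.} For $y\in\R^r$ put
$$u(y)=u_D(Q+\Phi y),\qquad g_Q(y)=y-\Psi u(y).$$
By Theorem \ref{th:lip}, these maps are Lipschitz and directionally differentiable. Since $u\in\cE(P,Q)$ means $u=u(\Psi u)$, the map $y\mapsto u(y)$ is a bijection from the zeros of $g_Q$ onto $\cE(P,Q)$.

Every $u\in\cU$ has $L^1$ norm $\nu(\Theta)$. Split each function representing a component of $\Psi$ into a bounded part and a part that is small in $\cH$. For every $\epsilon>0$, this gives a constant $C_\epsilon$ with
\begin{equation}\label{eq:sub}
|\Psi u|\le\epsilon\|u\|+C_\epsilon\qquad(u\in\cU).
\end{equation}
Therefore $g_Q(y)=y+o(|y|)$ as $|y|\to\infty$. The zeros of $g_Q$ form a compact set, and the Brouwer degree of $g_Q$ at $0$ on every large ball is $1$. In particular, $g_Q$ has a zero.

\textbf{Step 2: (a)$\Leftrightarrow$(b).} A vector $v$ lies in $\ker P_S$ exactly when $v=-R_S\Phi\Psi v$. Hence $\Psi$ maps $\ker P_S$ bijectively onto $\ker M(S)$, and (a) says that $\Delta$ vanishes on no support. Assume this. For a support $S$ and $0\le\tau\le1$, put
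$$S^\tau=\{(\theta,x)\in S:\ |S_\theta\cap[a,x]|\le\tau|S_\theta|\}.$$
These sets increase with $\tau$. Since Lebesgue measure has no atoms, $|S^\tau_\theta|=\tau|S_\theta|$. Thus $S^\tau$ is a support for $\tau>0$, and $S^0$ is null. By Lemma \ref{le:res}, the function $\tau\mapsto\Delta(S^\tau)$ is continuous. It equals $1$ at $\tau=0$ and has no zero in $(0,1]$. Hence $\Delta(S)>0$.

\textbf{Step 3: the derivative of $g_Q$.} Let $v=u'(y;\eta)$ and $S=\{u(y)>0\}\cup\{v\ne0\}$. Lemma \ref{le:tan} gives $v\in\cH_S$ and $\Pi_S(Dv+\Phi\eta)=0$, that is, $v=-R_S\Phi\eta$. Consequently
\begin{equation}\label{eq:der}
g_Q'(y;\eta)=M(S)\eta ,
\end{equation}
where the support $S$ may depend on $\eta$. By Rademacher's theorem, which is valid for Lipschitz maps from $\R^r$ into a Hilbert space, $u(\cdot)$ is differentiable at a.e.\ $y$. At such a point, both $v$ and $-v$ are nonnegative on $\{u(y)=0\}$, so $S=\{u(y)>0\}$ for all $\eta$. Hence
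\begin{equation}\label{eq:jac}
\det g_Q'(y)=\Delta(\{u(y)>0\})\qquad\text{for a.e. }y\in\R^r.
\end{equation}

\textbf{Step 4: (b)$\Rightarrow$(c).} By \eqref{eq:der}, the continuous, positively homogeneous map $g_Q'(y;\cdot)$ vanishes only at $0$. Since $g_Q$ is Lipschitz on a finite-dimensional space, its difference quotients converge uniformly over unit directions. Thus for every zero $\hat y$ there is $c>0$ such that
\begin{equation}\label{eq:iso}
|g_Q(y)|\ge c|y-\hat y|\qquad\text{for $y$ near }\hat y .
\end{equation}
The zeros are therefore isolated, and so finite in number. Surround them by open balls $O_1,\dots,O_k$ with disjoint closures, one zero in each. Let $\chi\ge0$ be a continuous function on $\R^r$ with integral $1$ and $\chi(0)>0$, supported in a ball about $0$ of radius less than $\min_j\min_{\partial O_j}|g_Q|$. Then
$$\deg(g_Q,O_j,0)=\int_{O_j}\chi(g_Q(y))\det g_Q'(y)\,dy .$$
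This is the standard integral formula for smooth maps. It passes to $g_Q$ because the mollifications of $g_Q$ converge uniformly and their derivatives converge boundedly a.e. By \eqref{eq:jac} and (b), each integral is positive, so each degree is at least $1$. The degrees add up to $1$, and hence $k=1$. The implication (c)$\Rightarrow$(d) is trivial.

\textbf{Step 5: (d)$\Rightarrow$(a).} Assume \eqref{eq:bdd}, which is automatic for finite $\Theta$. Let $S$ be a support and $0\ne v\in\ker P_S$. Then $Pv=\mu$ on $S$ for a function $\mu$ on $\Theta$. Since $\mu(\theta)^2\le\|(Pv)(\theta,\cdot)\|_H^2/|S_\theta|$, we have $\mu\in L^2(\Theta)$. Choose $c>0$ with $c\int_a^b|v|dx\le1$ for a.e.\ $\theta$, and put
$$u=c|v|+\Big(1-c\int_a^b|v|\,dx\Big)\omega_S,\qquad V=c|Pv-\mu|,\qquad Q=V-Pu .$$
For $|t|\le c$, the function $u+tv$ lies in $\cU$ and vanishes off $S$. Also $P(u+tv)+Q=V+tPv\ge t\mu$, with equality on $S$. By Lemma \ref{le:comp}, this whole segment lies in $\cE(P,Q)$.

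\textbf{Step 6: a negative determinant.} Let $S$ be a support with $\Delta(S)<0$. Put $Q=I_{\Omega\setminus S}-P\omega_S$ and $\hat y=\Psi\omega_S$. Then $\omega_S\in\cE(P,Q)$, and its payoff equals $\lambda=0$ exactly on $S$. By Lemma \ref{le:tan}, formula \eqref{eq:der} holds at $\hat y$ with this same $S$ for all $\eta$. So $g_Q$ is differentiable at $\hat y$ with negative Jacobian. It has degree $-1$ on a small ball about $\hat y$, and hence degree $2$ on the rest of a large ball. Since $g_{Q'}\to g_Q$ uniformly as $Q'\to Q$, the map $g_{Q'}$ has a zero in each of the two regions for all $Q'$ near $Q$.
\end{proof}

\begin{remark}\label{re:sharp}
The continuum of strategies is essential. With two strategies and $P=-\Id$ on $\R^2$, the analogues of Assumption \ref{as:main}, (a) and (d) all hold. Yet $Q=0$ has the three equilibria $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$.

Assumption \ref{as:main} cannot simply be dropped either. The operator $P=-\Id$ on $H$ is nondegenerate, but every $\omega_S$ lies in $\cE(P,0)$. Existence can also fail. Take $n=1$ and $d_1=0$ in \eqref{eq:net}, which is the case $\varsigma_5=0$ raised in \citet[Remark 4.1]{GHKY}. By Lemma \ref{le:comp}, an NNE can exist only if $Q$ agrees with an affine function on a set of positive measure. The same is true of an MNE, by \eqref{eq:exp} below. Thus neither exists for $Q(x)=x^2$.
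\end{remark}

\subsection{Stability of NNEs}
We next show that stability requires no additional hypothesis.

\begin{thm}\label{th:stab}
Let Assumption \ref{as:main} hold.
\begin{enumerate}[(i)]
\item Let $P$ be nondegenerate and $\cE(P,Q)=\{\hat u\}$. There are $\delta,C>0$, depending on $P$ and $Q$, with the following property. If $\epsilon=\|P'-P\|+\|Q'-Q\|\le\delta$, then $\cE(P',Q')\neq\emptyset$, and $\|u'-\hat u\|\le C\epsilon$ for all $u'\in\cE(P',Q')$.
\item One has $\kappa(P)=\sigma(P)$. This number is positive if and only if the infimum of $\Delta$ over all supports is positive.
\item Let $\sigma(P)>0$ and $\cE(P,Q)=\{\hat u\}$. If $\|P'-P\|<\sigma(P)$, then $\cE(P',Q')$ is a single point $u'$ for every $Q'$, and
\begin{equation}\label{eq:glob}
\|u'-\hat u\|\le\frac{\|P'-P\|\,\|\hat u\|+\|Q'-Q\|}{\sigma(P)-\|P'-P\|}.
\end{equation}
Neither the radius $\sigma(P)$ nor the Lipschitz constant $1/\sigma(P)$ of $u_P$ can be improved.
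\end{enumerate}
\end{thm}
\begin{proof}
(i) Take $\delta=\kappa(D)/2$. Then $P'=(D+P'-P)+\Phi\Psi$ satisfies Assumption \ref{as:main}, so solutions exist. For $u'\in\cE(P',Q')$, put $y'=\Psi u'$ and $e=(P'-P)u'+Q'-Q$. Then $u'=u_D(Q+\Phi y'+e)$, and so
$$\|u'\|\le\|u_D(Q)\|+\kappa(D)^{-1}\|\Phi\|\,|\Psi u'|+\tfrac12\|u'\|+\tfrac12 .$$
By \eqref{eq:sub}, $\|u'\|$ is bounded in terms of $P$ and $Q$. Hence $\|e\|=O(\epsilon)$, $\|u'-u(y')\|=O(\epsilon)$, and $g_Q(y')=\Psi(u'-u(y'))=O(\epsilon)$. The only zero of $g_Q$ is $\hat y=\Psi\hat u$, and $g_Q(y)=y+o(|y|)$ at infinity. So \eqref{eq:iso} holds on all of $\R^r$ with a smaller $c$. It follows that $|y'-\hat y|=O(\epsilon)$, and then $\|u'-\hat u\|=O(\epsilon)$.

(ii) We use a rank-one perturbation, as in the radius theorems of \citet{DLR}. Let $c>\kappa(P)$. Lemma \ref{le:kappa} provides $u\in\cE(P,Q)$ and $u'\in\cE(P,Q')$ with $\|Q-Q'\|<c\|u-u'\|$. Choose $W$ of rank at most one with $W(u-u')=Q-Q'$ and $\|W\|<c$. Both $u$ and $u'$ lie in $\cE(P+W,Q-Wu)$. Since $P+W$ satisfies Assumption \ref{as:main}, it is degenerate by Theorem \ref{th:main}. Hence $\sigma(P)\le\|W\|<c$. Together with \eqref{eq:kappa}, this proves $\sigma(P)=\kappa(P)$.

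Each of the conditions $\sigma(P)>0$ and $\inf\Delta>0$ implies (a) and (b) of Theorem \ref{th:main}. In that case, for every support $S$,
$$P_S^{-1}\Pi_S=R_S-R_S\Phi M(S)^{-1}\Psi R_S,\qquad M(S)^{-1}=\Id-\Psi P_S^{-1}\Pi_S\Phi .$$
The operators $R_S$ and $M(S)$ are uniformly bounded. So $P_S^{-1}$ is uniformly bounded if and only if $M(S)^{-1}$ is, that is, if and only if $\inf\Delta>0$.

(iii) By (ii) and \eqref{eq:kappa}, $\kappa(P')\ge\sigma(P)-\|P'-P\|>0$. Since $\hat u\in\cE(P',Q+(P-P')\hat u)$, Theorem \ref{th:lip} gives unique solvability and \eqref{eq:glob}. It also shows that the constant $1/\sigma(P)$ is optimal. The operators $W$ in (ii) show that the radius is optimal.
\end{proof}

\begin{remark}
Part (i) also gives errors $O(\epsilon)$ for the value function $V$ and the weighted payoffs $\langle u,V\rangle$. It covers the perturbed constraints $\int v_i\,dx=1+\varepsilon_1$, $v_i\ge\varepsilon_2^{(i)}$ of \citet{GHKY} as well. Indeed, for small perturbations put $m_i=1+\varepsilon_1-(b-a)\varepsilon_2^{(i)}>0$. The substitution $v_i=\varepsilon_2^{(i)}+m_iu_i$ restores the set $U^n$ and replaces $(P',Q')$ by $(P'\diag(m_i),\,Q'+P'\varepsilon_2)$.
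\end{remark}

The projection iteration of \citet{GHKY} can be unstable in our setting (Example \ref{ex:2}). We use instead gradient descent on the D-gap function of \citet{Peng} and \citet{YTF}. This function was analysed for box constraints in finite dimensions by \citet{KF}, and the convergence argument is that of \citet{Polyak}.

\begin{thm}\label{th:iter}
Let $\kappa(P)>0$, and scale $(P,Q)$ so that $\|P\|=1$. For any $u^{(0)}\in\cH$, define
$$\begin{cases}
z_j^{(m)}=\cP\big[u^{(m)}-\frac1j(Pu^{(m)}+Q)\big],\qquad j=1,2,\\[2pt]
u^{(m+1)}=u^{(m)}-\frac1{10}\big[u^{(m)}+(\Id-P^*)z_1^{(m)}-(2\Id-P^*)z_2^{(m)}\big].
\end{cases}$$
Then $\|u^{(m)}-u_P(Q)\|\le C(1-\kappa(P)^2/160)^{m/2}$ with $C$ independent of $m$.
\end{thm}
\begin{proof}
Write $\kappa=\kappa(P)\le1$, $V=Pu+Q$ and $z_j=\cP(u-V/j)$. Put $\varphi=\varphi_1-\varphi_2$, where
$$\varphi_j(u)=\max_{z\in\cU}\Big[\langle V,u-z\rangle-\frac j2\|u-z\|^2\Big]=\frac{\|V\|^2}{2j}-\frac j2\operatorname{dist}(u-V/j,\cU)^2 .$$
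The maximum is attained at $z_j$, and $\nabla\varphi_j=V+(P^*-j\Id)(u-z_j)$. So the iteration is $u\mapsto u-\frac1{10}\nabla\varphi(u)$, and $\nabla\varphi$ has Lipschitz constant at most $1+2\cdot2+3\cdot\frac32<10$. Inserting each maximizer into the other problem gives
$$\tfrac12\|u-z_2\|^2\le\varphi(u)\le\tfrac12\|u-z_1\|^2 .$$
The pair $(z_j,V-j(u-z_j))$ is complementary, which means that $z_j\in\cE(P^*,\nabla\varphi_j-P^*u)$. Lemmas \ref{le:kappa} and \ref{le:res} yield $\kappa\|z_1-z_2\|\le\|\nabla\varphi\|$. Since $u-z_1=\nabla\varphi-(2\Id-P^*)(z_1-z_2)$, we obtain $\|u-z_1\|\le4\kappa^{-1}\|\nabla\varphi\|$, and so $\varphi\le8\kappa^{-2}\|\nabla\varphi\|^2$. Therefore
$$0\le\varphi(u^{(m+1)})\le\varphi(u^{(m)})-\tfrac1{20}\|\nabla\varphi(u^{(m)})\|^2\le(1-\kappa^2/160)\varphi(u^{(m)}).$$
In particular, $\|u^{(m+1)}-u^{(m)}\|^2\le\varphi(u^{(m)})/5$, so the iterates converge at the stated rate. Their limit $u$ has $\varphi(u)=0$. Hence $u=z_2$, that is, $u\in\cE(P,Q)$.
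\end{proof}

The criteria can be evaluated completely for the network in Example \ref{ex:1}.

\begin{example}\label{ex:2}
In \eqref{eq:net}, let $D$ be multiplication by $(d_i)$, $(\Phi y)_i(x)=xy_i$, and $\Psi u=\Gamma(\int xu_j\,dx)_{j\in N}$. The only nonzero component of $R_S\Phi e_i$ is $I_{S_i}(x-c_i)/d_i$, where $c_i$ makes its integral vanish. Hence
$$M(S)=\Id+\Gamma\diag(\beta_i(S_i)),\qquad\beta_i(S_i)=\min_{c\in\R}\int_{S_i}\frac{(x-c)^2}{d_i(x)}\,dx .$$
As $S$ ranges over the supports, the ratios $t_i=\beta_i(S_i)/\beta_i([a,b])$ fill $(0,1]^n$. Let $\Sigma=M(\Omega)$. By multilinearity, with the empty minor equal to $1$,
$$\Delta(S)=\sum_{J\subseteq N}\det\Sigma_{JJ}\prod_{i\in J}t_i\prod_{i\notin J}(1-t_i).$$
Letting $t$ approach the vertices of the cube, we obtain the following from Theorems \ref{th:lip}--\ref{th:stab}.
\begin{itemize}
\item An NNE exists for all $\Gamma$ and $Q$.
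\item It is unique for all $Q$ if and only if $\det\Sigma>0$ and all principal minors of $\Sigma$ are nonnegative.
\item It is unique and globally Lipschitz in $Q$ if and only if all principal minors of $\Sigma$ are positive.
\end{itemize}
The matrix $\Sigma=\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$ shows that the last two properties differ. For $n=1$ and $d_1(x)=x$ on $[1,2]$, one has $\beta_1([1,2])=\frac32-\frac1{\ln2}$, which gives the threshold in Example \ref{ex:1}.

Now let $n=3$, $d_i=1$ and $\Sigma=\Id+\gamma C$, where $C$ is a cyclic permutation matrix and $\gamma>0$. The principal minors are $1$ and $1+\gamma^3$, so Theorems \ref{th:stab}(iii) and \ref{th:iter} apply for every $\gamma$. On the span of the functions $(x-\frac{a+b}2)e_i$, the operator $P_\Omega$ acts as $\Sigma$, which has two eigenvalues with real part $1-\gamma/2$. For $\gamma>2$, therefore, $P_\Omega$ is not monotone for any inner product. Moreover, for $\gamma>2$ and $Q=-P\omega_\Omega$, the iteration $u\mapsto\cP[u-\epsilon_0(Pu+Q)]$ is linearly unstable at the NNE $\omega_\Omega$ for every $\epsilon_0>0$.
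\end{example}

\section{Existence, Uniqueness and Stability of MNEs}
Let $\Theta=N$ and $\widetilde P=-P-\diag(P_{11}^*,\dots,P_{nn}^*)$. The hypothesis of \citet[Theorem 4.1]{GHKY} corresponds to positive definiteness of $\widetilde P$. Replacing $u_i$ by $u_i+h$ changes the objective of the $i$-th market by
\begin{equation}\label{eq:exp}
-\langle(\widetilde Pu-Q)_i,h\rangle+\langle P_{ii}h,h\rangle .
\end{equation}
Each objective is therefore concave in that market's own density if
\begin{equation}\label{eq:conc}
\langle P_{ii}h,h\rangle\le0\qquad\text{for all $i\in N$ and all $h$ with }\int_a^bh\,dx=0 .
\end{equation}

\begin{thm}\label{th:mne}
Let $\widetilde P$ satisfy Assumption \ref{as:main}.
\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:conc} holds. Then an MNE exists for every $Q$. If $\widetilde P$ is degenerate, some $Q$ has a segment of MNEs. If $\widetilde P$ is nondegenerate, the MNE is unique for every $Q$, and every MNE of a nearby game obeys an estimate as in Theorem \ref{th:stab}(i).
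\item If $\sigma(\widetilde P)>0$, then \eqref{eq:conc} holds automatically. The unique MNE then satisfies \eqref{eq:glob} and is computed by Theorem \ref{th:iter}, with $(\widetilde P,-Q)$ in place of $(P,Q)$.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:exp}, every MNE lies in $\cE(\widetilde P,-Q)$, and the converse holds under \eqref{eq:conc}. So (i) follows from Theorems \ref{th:main} and \ref{th:stab}(i).

In (ii), Theorem \ref{th:stab}(ii) gives $\kappa(\widetilde P)>0$. For $S=\{i\}\times[a,b]$, the operator $\widetilde P_S$ is the compression of $-(P_{ii}+P_{ii}^*)$ and is self-adjoint. By \eqref{eq:kappa} and Lemma \ref{le:res}, $\widetilde P_S+t\Id$ is invertible for all $t\ge0$. Hence $\widetilde P_S$ has positive spectrum, which gives \eqref{eq:conc}. The same argument applies to every game with $\|\widetilde P'-\widetilde P\|<\sigma(\widetilde P)$. Theorems \ref{th:stab}(iii) and \ref{th:iter} finish the proof.
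\end{proof}

\section{Time-Dependent Density}
We now allow $u_j=u_j(t)$ in \eqref{eq:state}. Take $\Theta=N\times[s,T]$, so that $\cH=L^2([s,T],H^n)$. Write $B=[B_{ij}]$, and let $A,E,F,G$ be the block diagonal operators formed from the coefficients. For $\alpha\in\cH$, we define the payoff rate by
$$V(t)=\alpha(t)+E(t)X(t)+F(t)u(t)+(T-s)^{-1}GX(T).$$
For constant densities, its time integral has the form \eqref{eq:pay}. An NNE is a $u\in\cU$ for which $(u(t),V(t))$ satisfies the condition of Problem \ref{pr:nne} for a.e.\ $t$. At an MNE, each $u_i$ maximizes $\int_s^T\langle u_i(t),V_i(t)\rangle_Hdt$ with the other densities fixed.

Let $\mathcal X(t,\tau)$ be the evolution operator of $A$. Then $V=Pu+Q$, where $Q-\alpha$ is a fixed continuous function, $(Pu)(t)=F(t)u(t)+(Lu)(t)$, and
$$(Lu)(t)=\int_s^T\Big[I_{\{\tau<t\}}E(t)\mathcal X(t,\tau)+\frac{G\mathcal X(T,\tau)}{T-s}\Big]B(\tau)u(\tau)\,d\tau .$$
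By Lemma \ref{le:comp}, the set of NNEs is $\cE(P,Q)$. The kernel of $L$ is uniformly continuous in operator norm on each side of the diagonal. An integral operator with such a kernel maps $\cH$ boundedly into $C([s,T],H^n)$. If the values of the kernel are compact operators, then the integral operator is compact on $\cH$, being a norm limit of operators with step kernels of finite rank.

\begin{assumption}\label{as:time}
$\kappa(F(t))>0$ for every $t\in[s,T]$, where $\kappa$ is computed on $H^n$.
\end{assumption}

This holds, for instance, if every $F_i(t)$ is positive definite.

\begin{thm}\label{th:time}
\begin{enumerate}[(i)]
\item Let $G=0$. For any horizon and any $A,B,E$, there is a unique NNE for every $\alpha\in\cH$, Lipschitz in $\alpha$, if and only if Assumption \ref{as:time} holds.
\item Let Assumption \ref{as:time} hold, and suppose that $G$ is compact or that every $B(t)$ is compact. Then an NNE exists for every $\alpha$, conditions (a)--(d) of Theorem \ref{th:main} are equivalent, and Theorem \ref{th:stab} applies.
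\item Let Assumption \ref{as:time} hold and let $\alpha$ be continuous. Then every NNE has a version in $C([s,T],H^n)$ that satisfies the density constraints and the equilibrium condition at every $t\in[s,T]$.
\item Suppose that every $-F(t)$ is positive definite, every $B(t)$ is compact, and each market's objective is concave in its own density. Then the conclusions of Theorem \ref{th:mne}(i) hold. If $\alpha$ is continuous, every MNE has a continuous version with $u(t)\in U^n$ for every $t$.
\end{enumerate}
\end{thm}
\begin{proof}
Under Assumption \ref{as:time}, $\kappa_0=\min_t\kappa(F(t))$ is positive by \eqref{eq:kappa}. By Theorem \ref{th:lip} on $H^n$, every NNE then satisfies
\begin{equation}\label{eq:feed}
u(t)=u_{F(t)}\big((Lu)(t)+Q(t)\big)\qquad\text{for a.e. }t .
\end{equation}
This is the usual reduction for differential variational inequalities \citep{PS}.

(i) Let Assumption \ref{as:time} hold, and let $u,u'$ be NNEs for $Q,Q'$. Since $G=0$, \eqref{eq:feed} gives
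$$\kappa_0\|u(t)-u'(t)\|\le\|Q(t)-Q'(t)\|+C\int_s^t\|u(\tau)-u'(\tau)\|\,d\tau .$$
Gronwall's inequality yields $\|u-u'\|_\cH\le C'\|Q-Q'\|_\cH$. So $\kappa(P)>0$ by Lemma \ref{le:kappa}, and Theorem \ref{th:lip} applies.

For the converse, it suffices to show that $\kappa(P)\le\kappa(F(t_0))$ for each $t_0$. Fix a unit vector $v_0\in H^n$ with mean-zero components, and let $\rho$ be the corresponding supremum in the definition of $\kappa(F(t_0))$. Put $v=|J|^{-1/2}I_Jv_0$, where the time interval $J$ shrinks to $t_0$. If $z\in C(v)$, then $z(t)\in C(v_0)$ for a.e.\ $t$, so $\langle F(t_0)v,z\rangle\le\rho\|z\|$. Also $\|Pv-F(t_0)v\|\to0$, because $F$ is continuous and $\|Lv\|=O(|J|^{1/2})$. Hence $\kappa(P)\le\rho$, as required.

(ii) By (i), the operator obtained from $P$ by setting $G=0$ has positive $\kappa$. The remaining part has a kernel with compact values, so Assumption \ref{as:main} holds. If $v\in\ker P_S$, then \eqref{eq:kappa}, applied at each time, gives $\kappa_0\|v(t)\|\le\|(Lv)(t)\|$ a.e. Thus $v$ and $Pv$ are essentially bounded in $t$, which is \eqref{eq:bdd}.

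(iii) The right side of \eqref{eq:feed} is defined for every $t$ and is continuous by \eqref{eq:glob}. It is the required version.

(iv) The expansion \eqref{eq:exp} remains valid, so the set of MNEs is $\cE(\widetilde P,-Q)$. Here $\widetilde P=-(F+F^*)-L-\diag(L_{ii}^*)$. The first term is positive definite, uniformly in $t$. The rest is an integral operator of the kind described above, with compact values. So Assumption \ref{as:main} holds for $\widetilde P$, and the proofs of \eqref{eq:bdd} and of (iii) apply unchanged. Theorems \ref{th:main} and \ref{th:stab}(i) give the remaining assertions.
\end{proof}

\section{Conclusions}
For compact perturbations of positive definite operators, and more generally under Assumption \ref{as:main}, the game with constant densities always has an NNE. Uniqueness for all data is decided by the injectivity of the compressions $P_S$, and it implies stability. The smallest lower bound $\sigma(P)$ of these compressions determines the best Lipschitz constant and controls the speed of an explicit iteration. Sections 4 and 5 carry these results over to MNEs and to time-dependent densities under the conditions stated there.

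Three questions are not settled here: (i) how to characterize uniqueness without Lipschitz dependence outside Assumption \ref{as:main}; (ii) how to compute the NNE efficiently when $P$ is nondegenerate but $\sigma(P)=0$; (iii) whether the concavity hypothesis can be removed from Theorem \ref{th:mne}(i) when $\widetilde P$ is nondegenerate.

\begin{thebibliography}{99}\small
\bibitem[Ball(1981)]{Ball} Ball, J.~M. (1981). Global invertibility of Sobolev functions and the interpenetration of matter. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 88:315--328.
\bibitem[Blanchet and Carlier(2014)]{BC} Blanchet, A. and Carlier, G. (2014). Remarks on existence and uniqueness of Cournot--Nash equilibria in the non-potential case. arXiv:1405.1354.
\bibitem[Chan and Sircar(2015)]{CS} Chan, P. and Sircar, R. (2015). Bertrand and Cournot mean field games. \emph{Appl. Math. Optim.}, 71:533--569.
\bibitem[Dontchev et~al.(2003)]{DLR} Dontchev, A.~L., Lewis, A.~S., and Rockafellar, R.~T. (2003). The radius of metric regularity. \emph{Trans. Amer. Math. Soc.}, 355:493--517.
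\bibitem[Dupont et~al.(2026)]{DPS} Dupont, A., Petit, Q., and S\'eguret, A. (2026). Non-potential congestion games with a continuum of players. arXiv:2610.18035.
\bibitem[Fiedler and Pt\'ak(1962)]{FP} Fiedler, M. and Pt\'ak, V. (1962). On matrices with non-positive off-diagonal elements and positive principal minors. \emph{Czechoslovak Math. J.}, 12:382--400.
\bibitem[Gou et~al.(2025)]{GHKY} Gou, Z., Huang, N.-J., Kang, J.-H., and Yao, J.-C. (2025). Nash equilibria of noncooperative/mixed differential games with density constraints in infinite dimensions. arXiv:2508.07623.
\bibitem[Haraux(1977)]{Haraux} Haraux, A. (1977). How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. \emph{J. Math. Soc. Japan}, 29:615--631.
\bibitem[Kannan and Sivakumar(2016)]{KS} Kannan, M.~R. and Sivakumar, K.~C. (2016). On certain positivity classes of operators. \emph{Numer. Funct. Anal. Optim.}, 37:206--224.
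\bibitem[Kanzow and Fukushima(1998)]{KF} Kanzow, C. and Fukushima, M. (1998). Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities. \emph{Math. Program.}, 83:55--87.
\bibitem[Kolstad and Mathiesen(1987)]{KM} Kolstad, C.~D. and Mathiesen, L. (1987). Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. \emph{Rev. Econom. Stud.}, 54:681--690.
\bibitem[Mignot(1976)]{Mignot} Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. \emph{J. Funct. Anal.}, 22:130--185.
\bibitem[Murty(1972)]{Murty} Murty, K.~G. (1972). On the number of solutions to the complementarity problem and spanning properties of complementary cones. \emph{Linear Algebra Appl.}, 5:65--108.
\bibitem[Pang and Stewart(2008)]{PS} Pang, J.-S. and Stewart, D.~E. (2008). Differential variational inequalities. \emph{Math. Program.}, 113:345--424.
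\bibitem[Parise and Ozdaglar(2019)]{PO19} Parise, F. and Ozdaglar, A. (2019). A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. \emph{Games Econom. Behav.}, 114:47--82.
\bibitem[Parise and Ozdaglar(2023)]{PO23} Parise, F. and Ozdaglar, A. (2023). Graphon games: A statistical framework for network games and interventions. \emph{Econometrica}, 91:191--225.
\bibitem[Peng(1997)]{Peng} Peng, J.-M. (1997). Equivalence of variational inequality problems to unconstrained minimization. \emph{Math. Program.}, 78:347--355.
\bibitem[Polyak(1963)]{Polyak} Polyak, B.~T. (1963). Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3:643--653.
\bibitem[Rashid and Johnson(2025)]{RJ} Rashid, A. and Johnson, P.~S. (2025). Some spectral results for certain positive operators in Hilbert spaces. arXiv:2502.16102.
\bibitem[Robinson(1992)]{Robinson} Robinson, S.~M. (1992). Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17:691--714.
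\bibitem[Samelson et~al.(1958)]{STW} Samelson, H., Thrall, R.~M., and Wesler, O. (1958). A partition theorem for Euclidean $n$-space. \emph{Proc. Amer. Math. Soc.}, 9:805--807.
\bibitem[Sandholm(2010)]{Sandholm} Sandholm, W.~H. (2010). \emph{Population Games and Evolutionary Dynamics}. MIT Press.
\bibitem[Yamashita et~al.(1997)]{YTF} Yamashita, N., Taji, K., and Fukushima, M. (1997). Unconstrained optimization reformulations of variational inequality problems. \emph{J. Optim. Theory Appl.}, 92:439--456.
\end{thebibliography}
\end{document}
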